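\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\real}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}

\begin{document}

\title{\bf The Lifted LASSO and Overlapping Taxonomies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Microbiome covariates in a common taxon vary together, and taxa need not be nested. We study sparse regression when each covariate is a combination, with unknown loadings, of the hidden effects of at most $T$ overlapping taxa. Such designs can be arbitrarily ill-conditioned, and the phylogenetic LASSO can fail on them. We give a polynomial-time estimator that attains the rate the LASSO would have if the hidden effects were observed. For $s$ active covariates out of $p$ and bounded $T$, it has the minimax prediction error $\sigma^2s\log p/n$, given on the order of $s\log p$ responses and $s^2\log p$ covariate vectors. Nothing is assumed about the loadings, the sizes of the taxa or the way they cross. The method covers logistic regression, selects taxa consistently and has the oracle property. It needs only a list containing the true taxa, and in two broad cases the list can be built from the data.
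\end{abstract}

\section{Introduction}

Rush, Lee, Mio and Kim \cite{rush} identify two obstacles to using the microbiome as a covariate. There are far more operational taxonomic units (OTUs) than patients, and the OTUs are related through a taxonomy which, because of lateral gene transfer, need not be a tree. Their phylogenetic LASSO, or $\Phi$-LASSO, is tested on $p=4096$ covariates and at most $250$ observations, with one random effect per taxon. Their oracle theorem, however, requires $p^5=o(n)$ and a Fisher information bounded away from zero. This leaves open the question behind their work. Can sparse regression be carried out efficiently, with $n\ll p$, under arbitrary covariation along overlapping taxa?

Best subset selection predicts well for any covariance, but its cost is exponential in the sparsity $s$. The LASSO attains the same rate under a restricted eigenvalue condition \cite{brt}, which taxon effects can violate. The closest results without that condition are due to Kelner, Koehler, Meka and Rohatgi. A preconditioned LASSO succeeds if a square root of the covariance with sparse rows is given, and a suitable one can be estimated if the covariates form a Markov field on a known graph of small treewidth \cite{kkmr21,kkmr23}. If the covariance is diagonal plus rank $h$, a rescaled LASSO has error $\sigma^2(s^2+h)\log p/n$ from on the order of $(s^2+h)\log p$ observations \cite{kkmr24}. Two crossed classifications already escape these results: the treewidth is unbounded, and the number of effects can be of order $p$.

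We solve this problem for overlapping taxonomies with arbitrary unknown loadings. Suppose that each OTU is subject to at most $T$ taxon effects, and that there are also $h$ global effects. Put $k=h+sT$. For $n\le p$, our estimator has error of order $\sigma^2k\log p/n$, given on the order of $k\log p$ responses and $k^2\log p$ covariate vectors. Even in the diagonal plus low rank case, this reduces the error bound of \cite{kkmr24} from quadratic to linear in $s$. The loadings are never estimated. We instead construct a convex set which lies in a small $l_1$-ball in the hidden coordinates, whatever the loadings are.

The construction uses moment relaxations in the manner of \cite{ls,lasserre}, and the principle that a low-degree proof of identifiability yields an algorithm \cite{bs}. The inequality it enforces is the one used for sparse principal components in \cite{dspca}; our contribution is to enforce it in unknown coordinates. Convex relaxation was used to bypass dictionary learning, for a different purpose, in \cite{hm}. Repeated halving of the error appears in \cite{kkmr23}. Testing a group by inspecting a confidence set follows Meinshausen \cite{meinshausen}; see also \cite{mb}.

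The paper is organized as follows. Section \ref{sec:primer} describes the covariation and why it is difficult. Section \ref{sec:glm} develops the estimator, and Section \ref{sec:app} applies the model to several microbiome designs. Section \ref{sec:theory} states the results and their limits. Their proofs are in Appendix \ref{app}. The work is theoretical: our convex programs have polynomial size but are large, and we report no experiments.

\section{A primer on taxon-wise covariation}\label{sec:primer}

An OTU belongs to a species, a genus and a family. It may also carry a transferred gene or take part in a metabolic pathway, and such groupings cut across lineages. Each group responds to the host environment, and each member follows that response to its own degree. We model the covariate vector $x\in\real^p$ of a patient by
\begin{equation}\label{eq:model}
x=Az=\sum_{e=1}^m a_ez_e .
\end{equation}
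Here $z_e$ is an unobserved {\it effect}, and its vector of {\it loadings} $a_e$ vanishes outside a taxon. Noise specific to one OTU is the effect of a singleton.

The difficulty is that large effects can cancel. Take independent standard normal effects and let
$$x_1=z_0+\epsilon z_1,\qquad x_2=z_0+\epsilon z_2,\qquad x_j=z_j\quad(3\le j\le p).$$
Let $\beta=(1/\epsilon,-1/\epsilon,0,\dots,0)$, so that the signal is $z_1-z_2$, and let $p\ge n+2$. The last $p-2$ OTUs interpolate the responses with coefficients that do not depend on $\epsilon$. Least squares with any fixed coercive penalty therefore has minimizers $b$ that stay bounded as $\epsilon\to0$, uniformly in the tuning parameter. Their prediction error is at least $(1-\epsilon b_1)^2+(1+\epsilon b_2)^2\to2$, which is the error of predicting zero. This applies to the $\Phi$-LASSO with the true taxonomy. Related examples for the LASSO are in \cite{kkmr21}.

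Differencing repairs that example, but crossed levels are harder. With two levels, the OTUs are the edges of an arbitrary bipartite multigraph whose vertices are the taxa. Effects can cancel along any of exponentially many subgraphs, with coefficients that depend on the unknown loadings. An error of order $n^{-1/2}$ in the loadings can exceed the entire signal that remains.

\section{Generalized linear models and the lifted LASSO}\label{sec:glm}

We observe independent copies $x_1,\dots,x_N$ of $x$. The first $n\le N$ come with responses $Y_i$, and $N=n$ is allowed. The response depends on $x$ through $x^\top\beta$, where $\beta$ is $s$-sparse, that is, has at most $s$ nonzero entries. The loss is
$$f(b)=\frac1n\sum_{i=1}^n\bigl\{\psi(x_i^\top b)-Y_i\,x_i^\top b\bigr\},$$
with $\psi(t)=t^2/2$ in the linear model and $\psi(t)=\log(1+\exp t)$ in the logistic model. Write
$$\Sigma=\E\,xx^\top,\qquad \|b\|_\Sigma^2=b^\top\Sigma b,\qquad \|b\|_N^2=\frac1N\sum_{i=1}^N(x_i^\top b)^2 .$$

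To motivate the method, suppose that $A$ were known. We have $x^\top\beta=z^\top A^\top\beta$, and $A^\top\beta$ is sparse because few taxa meet the support of $\beta$. We would then constrain $\|A^\top b\|_1$, which amounts to a LASSO on the effects. Our aim is to impose this constraint without knowing $A$.

\subsection{The lifted LASSO}

\begin{definition}
A {\bf taxon} is a nonempty subset of $I=\{1,\dots,p\}$, and a {\bf catalogue} $\cC$ is any collection of taxa. The matrix $A$ is {\bf $(\cC,T,h)$-subordinate} if, apart from at most $h$ {\bf global} columns, each column $a_e$ can be assigned a taxon $\tau_e\in\cC$ containing its support, in such a way that every $j\in I$ lies in $\tau_e$ for at most $T$ values of $e$.
\end{definition}

Several effects may share a taxon. The bound $T$ concerns only the assigned taxa, and the assignment is unknown. The catalogue may therefore contain any number of false candidates.

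We replace a sparse vector by a matrix that imitates its second moments. All matrices in the next definition are symmetric and indexed by $\{0\}\cup I$. The number $B$ serves only to make the feasible set bounded.

\begin{definition}\label{def:lift}
A {\bf lift} is a matrix $M\succeq0$, with $M_{00}=1$ and $\tr M\le B$, for which there exist matrices $M_j$ $(j\in I)$ and $P_\tau,P_{\tau\tau'}$ $(\tau,\tau'\in\cC)$ with the following properties. Put $M_\tau=\sum_{j\in\tau}M_j$.
\begin{itemize}
\item[{\rm (i)}] $M_j\succeq0$ and $\sum_jM_j\preceq sM$.
\item[{\rm (ii)}] $0\preceq P_\tau\preceq M_\tau$, and $P_\tau$ agrees with $M$ on the rows indexed by $\tau$.
\item[{\rm (iii)}] $0\preceq P_{\tau\tau'}\preceq M_\tau$, $P_{\tau\tau'}\preceq M_{\tau'}$, and $P_{\tau\tau'}$ agrees with $M$ on the block $\tau\times\tau'$.
\end{itemize}
\end{definition}

Every $s$-sparse $b$ with $1+\|b\|_2^2\le B$ has a lift. With $v=(1,b)$, take
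\begin{equation}\label{eq:true}
\begin{gathered}
M=vv^\top,\qquad M_j={\bf 1}\{b_j\ne0\}M,\\
P_\tau={\bf 1}\{b_\tau\ne0\}M,\qquad P_{\tau\tau'}={\bf 1}\{b_\tau\ne0,\ b_{\tau'}\ne0\}M .
\end{gathered}
\end{equation}
For a lift $M$ and a centre $c\in\real^p$, define
$$b(M)=(M_{0j})_{j\in I},\qquad D_c(M)=\frac1N\sum_{i=1}^N
\begin{pmatrix}-x_i^\top c\\ x_i\end{pmatrix}^{\!\top}M\begin{pmatrix}-x_i^\top c\\ x_i\end{pmatrix}.$$
Both are linear in $M$. For the lift (\ref{eq:true}) they equal $b$ and $\|b-c\|_N^2$. Our substitute for the $l_1$-ball is the convex set
$$\cK(c,r)=\{b(M):\ M\text{ is a lift and }D_c(M)\le r^2\}.$$

\subsection{Lifted LASSO algorithm}

We minimize the loss over $\cK(c,r)$, move the centre to the minimizer and halve the radius. The inputs are $\cC$, $s$, $B$, a bound $R\ge\|\beta\|_\Sigma$ and a tuning parameter $\lambda>0$. Each round is a convex program with $O(p+|\cC|^2)$ semidefinite constraints of order $p+1$.

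\begin{algorithm}[h!]
\caption{Lifted LASSO}\label{alg}
\begin{algorithmic}
\State $c\gets0$, $r\gets4R$
\While{$r>\lambda$}
\State find $b\in\cK(c,r)$ minimizing $f$ to within $r^2/n$
\State $c\gets b$, $r\gets r/2$
\EndWhile
\State \Return $\hat\beta=c$
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:select}
Let $\tau$ be any taxon, in the catalogue or not. Minimize $D_{\hat\beta}(M)$, to within $\lambda^2/2$, over the lifts with $b(M)_\tau=0$. The taxon is {\bf selected} if the value obtained exceeds $\lambda^2$.
\end{definition}

\section{Application to microbiome designs}\label{sec:app}

The simulation design of \cite{rush} has the form (\ref{eq:model}) with $T=6$. Its effects belong to the OTU, species, genus, family, order and class. Our results allow every loading in that design to be changed arbitrarily, and further crossed levels to be added. The species labels are withheld in \cite{rush}; Theorem \ref{thm:hidden} deals with this. If species are balls of unknown radii in a sequence distance, one can instead list all such balls, of which there are at most $p^2$.

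Lateral transfer gives different genes different trees. Suppose that $x$ is a sum of $J$ independent vectors. Let each consist of the leaf values of a centred Gaussian Markov field on a known tree with at most $2p$ nodes. The depths and parameters are arbitrary. Following \cite{kkmr21}, remove a centroid from each tree, recurse on the components, and apply Gram--Schmidt to the node values in order of removal. By the Markov property, the innovation at a centroid affects only its own component. Each node lies in at most $2+\log_2p$ components. Hence (\ref{eq:model}) holds with independent normal effects and $T\le J(2+\log_2p)$, for a catalogue computed from the topologies. No agreement between the trees is needed.

Batch effects are global columns. Relative abundances are also covered. Suppose that log abundances follow (\ref{eq:model}) but are seen only up to an additive constant for each patient, and that $\sum_j\beta_j=0$. Subtracting a reference OTU removes the constant and leaves $x^\top\beta$ unchanged. The effects of the reference become global, so $h$ increases by at most $T$.

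\section{Theoretical Results}\label{sec:theory}

Throughout, $s\ge2$, $T\ge1$,
$$k=h+sT,\qquad L=\log(pn).$$
The first two results are deterministic. If $u$ is $2k$-sparse, then $G=uu^\top$ satisfies $\sum|G_{ee'}|\le2k\tr G$. Every lift inherits this inequality in the coordinates of every subordinate matrix.

\begin{lemma}[Inherited sparsity]\label{lem:key}
Let $A$ be $(\cC,T,h)$-subordinate, let $\beta$ be $s$-sparse and let $M$ be a lift. Put $g_e=(-a_e^\top\beta,\,a_e)$, $G_{ee'}=g_e^\top Mg_{e'}$ and $u=A^\top(b(M)-\beta)$. Then
$$\sum_{e,e'}|G_{ee'}|\le2k\tr G,\qquad \|u\|_1^2\le2k\tr G,\qquad \|u\|_2^2\le\tr G .$$
\end{lemma}

It follows that $\cK(c,r)$ lies between the sparse vectors near $c$ and an $l_1$-ball that we cannot observe.

\begin{theorem}[Sandwich]\label{thm:sandwich}
Let $x_i=Az_i$, where $A$ is $(\cC,T,h)$-subordinate. Suppose that $\hat\Omega=N^{-1}\sum_iz_iz_i^\top$ is entrywise within $1/(4k)$ of some $\Omega\succeq\Id$. Let $\beta$ be $s$-sparse, with $1+\|\beta\|_2^2\le B$ and $\|\beta-c\|_N\le r$. Then
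$$\beta\in\cK(c,r)\subseteq\bigl\{b:\ \|A^\top(b-\beta)\|_1\le4\sqrt k\,r,\ \ \|A^\top(b-\beta)\|_2\le3r\bigr\}.$$
\end{theorem}

\subsection{Sampling conditions and the Oracle}

We impose regularity on the hidden effects only.

\begin{itemize}
\item[(A1)] $\Omega=\E\,zz^\top\succeq\Id$, and $\E\exp\{(v^\top z)^2/K^2\}\le2$ for every unit vector $v$.
\item[(A2)] $x=Az$, where $A$ is $(\cC,T,h)$-subordinate.
\item[(A3)] $\beta$ is $s$-sparse, $\|\beta\|_\Sigma\le R$ and $B\ge p+2+\|\beta\|_2^2$. Given $z$, the response is either $N(x^\top\beta,\sigma^2)$ or Bernoulli with log odds $x^\top\beta$. In the second case we set $\sigma=1$.
\end{itemize}
Independent standard normal effects satisfy (A1) with $K=2$. The scale of each effect is absorbed into $A$, which may be arbitrarily ill-conditioned or rank deficient.

\begin{theorem}[Consistency]\label{thm:cons}
Assume {\rm (A1)--(A3)}. There is a constant $C_0$, depending only on $K$ in the linear model and only on $K,R$ in the logistic model, such that if
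\begin{equation}\label{eq:sizes}
N\ge C_0k^2L,\qquad n\ge C_0kL,\qquad \lambda^2\ge C_0\,\sigma^2kL/n,
\end{equation}
then with probability at least $1-1/(pn)$,
$$\|\hat\beta-\beta\|_\Sigma\le\lambda/2\qquad\text{and}\qquad\|\hat\beta-\beta\|_N\le\lambda/2 .$$
Algorithm {\rm\ref{alg}}, and each test in Definition {\rm\ref{def:select}}, take time polynomial in $p$, $N$, $|\cC|$ and the logarithms of $B$, $R$, $1/\lambda$ and the largest absolute data entry.
\end{theorem}

The size of the catalogue affects the running time but not the sample sizes.

Individual OTUs in a taxon may be impossible to tell apart while the taxon itself is plainly needed. We measure this by the part of the signal that the other OTUs cannot explain.

\begin{definition}
The {\bf importance} of a taxon is $\iota(\tau)=\min\{\|b-\beta\|_\Sigma^2:\ b_\tau=0\}$.
\end{definition}

\begin{theorem}[Taxon selection consistency]\label{thm:select}
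On the event of Theorem {\rm\ref{thm:cons}}, the following hold simultaneously for all taxa $\tau\subseteq I$. If $\beta_\tau=0$, then $\tau$ is not selected. If $\iota(\tau)>9K^2\lambda^2$, then $\tau$ is selected.
\end{theorem}

Let $S$ be the support of $\beta$, and let $\hat S$ be the set of $j$ for which $\{j\}$ is selected. Put $\nu_j=\min\{\|b\|_\Sigma^2:b_j=1\}$. If OTU $j$ has an effect of its own with loading $d_j$, then $\nu_j\ge d_j^2$.

\begin{theorem}[Oracle Property]\label{thm:oracle}
In addition to the hypotheses of Theorem {\rm\ref{thm:cons}}, suppose that $\beta_j^2\nu_j>9K^2\lambda^2$ for all $j\in S$. Let $\tilde\beta$ be the unpenalized fit on $\hat S$. Then
\begin{itemize}
\item[{\rm (i)}] with probability at least $1-1/(pn)$ we have $\hat S=S$, so that $\tilde\beta$ is the oracle estimator;
\item[{\rm (ii)}] in the linear model with $n\times p$ design matrix $X$, the law of $(X_S^\top X_S)^{1/2}(\tilde\beta_S-\beta_S)$ is within $1/(pn)$ of $N(0,\sigma^2\Id)$ in total variation.
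\end{itemize}
\end{theorem}

\subsection{Unrecorded taxa}

Reconstructing a taxonomy from $\Sigma$ is hard in general. For unit loadings and variances it means finding sets with prescribed intersection sizes, which is NP-hard even for sets of size three \cite{chvatal}. We need only a list that contains the true taxa, and this is easier to obtain.

\begin{theorem}[Learning the catalogue]\label{thm:hidden}
Assume {\rm (A1)}, {\rm (A3)} and $x=Az$, and let $0<\delta\le1$. In either case below, a catalogue can be computed from the covariates for which Theorems {\rm\ref{thm:cons}}, {\rm\ref{thm:select}} and {\rm\ref{thm:oracle}} hold, with a larger $C_0$ and with $2/(pn)$ in place of $1/(pn)$.
\begin{itemize}
\item[{\rm (i)}] Each OTU $j$ has given {\bf probes} $v_{j1},\dots,v_{jq}\in\real^p$ with $\|v_{jl}\|_\Sigma>0$. Some columns of $A$ form a $(\cC,T,h)$-subordinate matrix. Every other column $a_e$ is nonzero, and whenever $a_{je}\ne0$,
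$$\max_{l\le q}\ \bigl(\E\,z_e\,v_{jl}^\top x\bigr)^2\big/\|v_{jl}\|_\Sigma^2\ \ge\ \delta .$$
Here $T$ is replaced by $T+25K^2q/\delta$ in the definition of $k$. The catalogue has at most $|\cC|+(pn)^{C/\delta}$ taxa, where $C$ depends only on $K$.
\item[{\rm (ii)}] $\Omega=\Id$ and $a_e=\sigma_e{\bf 1}_{\tau_e}$, where the $\sigma_e>0$ and the taxa $\tau_e$ are all unknown, and each OTU lies in $\tau_e$ for at most $T$ values of $e$. Moreover $N\ge C_0L/\delta^2$, and $\sigma_e^2\ge\delta\max_j\Sigma_{jj}$ whenever $|\tau_e|>1$. These last two conditions may be dropped if $\Sigma$ is known. The catalogue has at most $p^{C(T)}$ taxa.
\end{itemize}
\end{theorem}

Suppose that the effects are independent and standardized, and that each OTU is its own probe. Then (i) asks that an unrecorded taxon explain a fraction $\delta$ of the variance of each member. The species in \cite{rush} explain $16/55.25$. Other probes, such as an OTU minus the mean of its genus, can expose taxa that are masked by larger effects. Neither case bounds the OTU-specific noise from below. In (ii), neither the number of responses nor the exponent of the running time depends on $\delta$.

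\subsection{Limits}

The predictor $\hat\beta$ is in general not sparse. Without a signal condition, exact sparsity cannot be required once two levels cross.

\begin{theorem}\label{thm:hard}
Consider linear models with $\sigma=1$, standard normal effects, and unit loadings on the taxa of two partitions of $I$. Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized algorithm, given $A$, $s$ and independent copies of $(x,Y)$, runs in time polynomial in $p$ and returns with probability $2/3$ an $s$-sparse $b$ with $\|b-\beta\|_\Sigma^2<1/(2p)$.
\end{theorem}

\begin{remark}
{\rm Let $T$ be bounded, $h=O(s)$, $n\le p$ and $s\le p^{1/3}$. The error $\sigma^2s\log p/n$ and the number $s\log p$ of responses are then optimal in order, already for independent covariates \cite{rwy,verzelen}. So is the threshold of Theorem \ref{thm:select} when $s\log p=o(\sqrt n)$, as the case $\tau=I$ shows \cite{itv}.

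There is also evidence, through low-degree polynomials, that efficient algorithms need about $s^2$ observations when $\Sigma=\Id-\theta ww^\top$, with $w$ an $s$-sparse unit vector and $\theta$ slightly below one \cite{bdt,kkmr24}. Such a matrix is a positive diagonal matrix plus a positive semidefinite matrix of rank less than $s$. It therefore satisfies (A2) with $k\le2s$. On that evidence, the exponent of $k^2$ in (\ref{eq:sizes}) cannot be lowered.}
\end{remark}

\begin{remark}
{\rm Two questions are not settled here. We do not know whether $N$ of order $s\log p$ suffices when $T$ is bounded and $h=0$. Nor do we obtain polynomial time when both the taxa and the loadings are unknown and unrestricted.}
\end{remark}

\appendix
\section{Appendix: Proofs}\label{app}

\noindent{\bf Proof of Lemma \ref{lem:key}.} Call $e$ {\it free} if it is global or if $\tau_e$ meets the support of $\beta$. At most $k$ effects are free. If $e$ is not free, then $a_e^\top\beta=0$, so $g_e$ is supported in $\tau_e$. Let $Q_e=M$ for free $e$, and $Q_e=M_{\tau_e}$ otherwise. By Definition \ref{def:lift}(i),
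\begin{equation}\label{eq:sumQ}
\sum_eQ_e\preceq kM+T\sum_jM_j\preceq2kM .
\end{equation}
We claim that, for all $e,e'$,
\begin{equation}\label{eq:swap}
2|G_{ee'}|\le g_e^\top Q_{e'}\,g_e+g_{e'}^\top Q_e\,g_{e'} .
\end{equation}
Each case uses the inequality $2|g^\top P\tilde g|\le g^\top Pg+\tilde g^\top P\tilde g$ for some $P\succeq0$ with $G_{ee'}=g_e^\top Pg_{e'}$.
\begin{itemize}
\item If both effects are free, take $P=M$.
\item If neither is free, take $P=P_{\tau_e\tau_{e'}}$. It agrees with $M$ on $\tau_e\times\tau_{e'}$ and is dominated by both $Q_e$ and $Q_{e'}$.
\item If exactly one is free, say $e'$, take $P=P_{\tau_e}$. It agrees with $M$ on the rows $\tau_e$, so $g_e^\top Pg_e=g_e^\top Mg_e=g_e^\top Q_{e'}g_e$. Also $P\preceq Q_e$.
\end{itemize}
Summing (\ref{eq:swap}) and using (\ref{eq:sumQ}) gives
$$\sum_{e,e'}|G_{ee'}|\le\sum_eg_e^\top\Bigl(\sum_{e'}Q_{e'}\Bigr)g_e\le2k\tr G .$$

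Since $M_{00}=1$, we have $u_e=(Mg_e)_0$. Cauchy--Schwarz for $M$ gives $u_e^2\le G_{ee}$, which proves the third inequality. If $e$ is not free, then also $u_e=(P_{\tau_e}g_e)_0$, and Cauchy--Schwarz for $P_{\tau_e}$ gives $u_e^2\le G_{ee}(Q_e)_{00}$. The same bound holds for free $e$, where $(Q_e)_{00}=1$. Therefore $\|u\|_1^2\le\tr G\,\sum_e(Q_e)_{00}\le2k\tr G$. $\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm:sandwich}.} The lift (\ref{eq:true}) shows that $\beta\in\cK(c,r)$. Now let $M$ be any lift with $D_c(M)\le r^2$, and put $b=b(M)$. The Schur complement $W=M_{II}-bb^\top$ is positive semidefinite. For every centre $c'$,
$$D_{c'}(M)=\|b-c'\|_N^2+V,\qquad V=\frac1N\sum_ix_i^\top Wx_i\ge0 .$$
Hence $D_\beta(M)\le2\|b-c\|_N^2+2\|c-\beta\|_N^2+V\le4r^2$. On the other hand, $(-x_i^\top\beta,\,x_i)=\sum_ez_{ie}g_e$. Since $G\succeq0$, Lemma \ref{lem:key} gives
$$D_\beta(M)=\tr(\hat\Omega G)\ge\tr(\Omega G)-\frac1{4k}\sum_{e,e'}|G_{ee'}|\ge\frac12\tr G .$$
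Thus $\tr G\le8r^2$, and the other two inequalities of the lemma finish the proof. $\Box$

\subsection{Proof of Theorem \ref{thm:cons}}

Constants $C$ depend only on $K$, and also on $R$ in the logistic model. They do not depend on $C_0$. Condition (A1) gives $\Omega\preceq K^2\Id$, so
\begin{equation}\label{eq:equiv}
\|A^\top b\|_2\le\|b\|_\Sigma\le K\|A^\top b\|_2 .
\end{equation}
Also $m\le h+pT\le pn$, so $\log m\le L$. Put $\kappa=\sqrt{kL/n}$. We use at most three events, each failing with probability at most $1/(3pn)$. None involves the catalogue, which may therefore depend on the data.

By Bernstein's inequality for sub-exponential variables and a union bound,
\begin{equation}\label{eq:entry}
\max_{e,e'}|\hat\Omega_{ee'}-\Omega_{ee'}|\le C\sqrt{L/N}\le\frac{C}{\sqrt{C_0}\,k} .
\end{equation}
For large $C_0$, Theorem \ref{thm:sandwich} applies on this event.

We prove by induction that
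\begin{equation}\label{eq:inv}
\max\{\|c-\beta\|_N,\ \|c-\beta\|_\Sigma\}\le r/2
\end{equation}
whenever the loop condition is tested. Initially $c=0$ and $r=4R$. The vector $A^\top\beta$ is $k$-sparse and has Euclidean norm at most $R$. So (\ref{eq:entry}) gives $\|\beta\|_N^2\le R^2+kR^2/(4k)$, and (\ref{eq:inv}) holds.

Assume (\ref{eq:inv}) with $r>\lambda$. Let $b$ be the next iterate and $u=A^\top(b-\beta)$. Theorem \ref{thm:sandwich} gives
$$f(b)\le f(\beta)+r^2/n,\qquad\|u\|_1\le4\sqrt k\,r,\qquad\|u\|_2\le12R .$$
We show below that, in both models,
\begin{equation}\label{eq:step}
\|u\|_2^2\le C(\kappa^2r^2+\sigma\kappa r).
\end{equation}
By (\ref{eq:sizes}), $\kappa\le C_0^{-1/2}$ and $\sigma\kappa\le C_0^{-1/2}r$. By (\ref{eq:equiv}) and (\ref{eq:entry}), both $\|b-\beta\|_\Sigma^2$ and $\|b-\beta\|_N^2$ are then at most
$$K^2\|u\|_2^2+\frac{C}{\sqrt{C_0}\,k}\|u\|_1^2\le\frac{Cr^2}{\sqrt{C_0}}\le\frac{r^2}{16}$$
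for large $C_0$. This is (\ref{eq:inv}) for the next round. At termination $r\le\lambda$, which gives the error bounds.

\medskip
\noindent{\it Linear model.} Let $Z$ have rows $z_1,\dots,z_n$, and let $\varepsilon$ be the noise vector. Bernstein's inequality gives $\|Z^\top\varepsilon\|_\infty/n\le C\sigma\sqrt{L/n}$.

We also use the matrix deviation inequality \cite{lmpv}. Let $H$ have $n$ independent isotropic rows of sub-Gaussian norm at most $K$. Let $\mathcal V$ be a bounded set with Gaussian width $w$ and radius $\varrho$. Then, with probability at least $1-\exp(-t^2)$,
$$\sup_{v\in\mathcal V}\bigl|\,\|Hv\|_2-\sqrt n\,\|v\|_2\bigr|\le CK^2(w+t\varrho).$$
Take $H=Z\Omega^{-1/2}$, and let $\mathcal V$ be the image of the unit $l_1$-ball under $\Omega^{1/2}$. Here $w\le K\sqrt{2\log(2m)}$ and $\varrho\le K$. By homogeneity,
\begin{equation}\label{eq:RE}
\|Zv\|_2/\sqrt n\ge\|v\|_2-C\sqrt{L/n}\,\|v\|_1\qquad\text{for all }v\in\real^m .
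\end{equation}
Now $f(b)-f(\beta)=\|Zu\|_2^2/(2n)-\varepsilon^\top Zu/n$, so $\|Zu\|_2^2/n\le C\sigma\kappa r+2r^2/n$. With (\ref{eq:RE}) and $1/n\le\kappa^2$, this proves (\ref{eq:step}).

\medskip
\noindent{\it Logistic model.} We have $f(b)-f(\beta)=F(u)$, where
$$F(v)=\frac1n\sum_{i=1}^n\phi_i(z_i^\top v),\qquad\phi_i(t)=\psi(x_i^\top\beta+t)-\psi(x_i^\top\beta)-Y_it .$$
Each $\phi_i$ is $1$-Lipschitz and vanishes at zero. Let $U_\varrho=\sup_{\|v\|_1\le\varrho}|F(v)-\E F(v)|$. With independent random signs $\eta_i$, symmetrization and the contraction principle \cite[Theorem 4.12]{lt} give, for $t>0$,
$$\E\exp(tU_\varrho)\le\E\exp\Bigl(4t\varrho\,\Bigl\|\frac1n\sum_i\eta_iz_i\Bigr\|_\infty\Bigr)\le2m\exp(Ct^2\varrho^2/n).$$
Hence $U_\varrho\le C\varrho\sqrt{L/n}$ with probability at least $1-(pn)^{-3}$. The radii in the algorithm are deterministic, and there are at most $n$ of them when $C_0\ge16R^2$. We may therefore assume this bound for every $\varrho=4\sqrt k\,r$ that occurs.

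Fix $v$ with $\|v\|_2\le12R$, and put $w=x^\top\beta$ and $t=z^\top v$. Condition (A1) gives $\E t^2\ge\|v\|_2^2$ and $\E t^4\le2K^4\|v\|_2^4$. It also gives a constant $H_0=H_0(K,R)$ with ${\mathbb P}(|w|+|t|>H_0)\le1/(8K^4)$. By Taylor's theorem and Cauchy--Schwarz,
$$\E F(v)\ge\tfrac12\psi''(H_0)\,\E\bigl[t^2\,{\bf 1}\{|w|+|t|\le H_0\}\bigr]\ge\tfrac14\psi''(H_0)\|v\|_2^2 .$$
Evaluating at $v=u$ gives $\|u\|_2^2\le C(\kappa r+r^2/n)$, which is (\ref{eq:step}).

\medskip
\noindent{\it Running time.} The equalities in Definition \ref{def:lift} only fix or identify variables, and we eliminate them. All remaining variables are bounded by $sB$. Put $\epsilon=1/(4p)$ and consider the following point. Let $M=\Id$, and let $M_j$ be $2\epsilon\,\Id$ with one added to its $j$th diagonal entry. Let $P_\tau$ and $P_{\tau\tau'}$ be diagonal, with ones on $\tau$ and on $\tau\cap\tau'$ respectively, and $\epsilon$ elsewhere. Every inequality holds with margin $\epsilon$, and $b(M)=0$. This point is thus strictly feasible for every test in Definition \ref{def:select}.

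For a round of the algorithm, mix this point with the lift of $\beta$, giving it weight $\min\{1,r^2/(4D_c(\Id))\}$. By (\ref{eq:inv}), the mixture has $D_c\le r^2/2$. Each feasible set therefore contains a ball whose radius has logarithm polynomially bounded in the stated quantities. The ellipsoid method \cite{gls} then returns a feasible point of the required accuracy in polynomial time. There are $O(1+\log_+(R/\lambda))$ rounds. $\Box$

\subsection{Proofs of Theorems \ref{thm:select} and \ref{thm:oracle}}

If $\beta_\tau=0$, the lift of $\beta$ is admissible in Definition \ref{def:select} and has $D_{\hat\beta}\le\lambda^2/4$. The value obtained is then at most $3\lambda^2/4$, so $\tau$ is not selected. Conversely, if $\tau$ is not selected, some $b\in\cK(\hat\beta,\lambda)$ has $b_\tau=0$. Theorem \ref{thm:sandwich} and (\ref{eq:equiv}) give $\|b-\beta\|_\Sigma\le3K\lambda$, so $\iota(\tau)\le9K^2\lambda^2$. This proves Theorem \ref{thm:select}.

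Since $\iota(\{j\})=\beta_j^2\nu_j$, part (i) of Theorem \ref{thm:oracle} follows. For (ii), let $b\ne0$ be supported in $S$. Then $A^\top b$ is $k$-sparse, and it is nonzero because $\nu_j>0$ on $S$. So (\ref{eq:RE}) shows that $X_S$ has full column rank on the same event. Given any design with this property, the standardized oracle estimator is exactly $N(0,\sigma^2\Id)$. It coincides with our statistic outside an event of probability $1/(pn)$. $\Box$

\subsection{Proof of Theorem \ref{thm:hidden}}

It suffices to construct a catalogue to which $A$ is subordinate with probability at least $1-1/(pn)$.

\medskip
\noindent(i) Put $y_{jl}=v_{jl}^\top x/\|v_{jl}\|_\Sigma$ and $\rho_{ejl}=\E\,z_ey_{jl}$. By (A1) and (\ref{eq:equiv}), $y_{jl}$ has sub-Gaussian norm at most $K$, and
\begin{equation}\label{eq:bessel}
\sum_e\rho_{ejl}^2=\sup_{\|v\|_2=1}\bigl(\E\,y_{jl}\,v^\top z\bigr)^2\le K^2 .
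\end{equation}
In particular there are at most $pqK^2/\delta$ unrecorded effects, so $m\le pn$ still holds. Let $n_0=\lceil C_1L/\delta\rceil$, with $C_1=C_1(K)$ large. Then $n_0\le N$ for large $C_0$. For each $\xi\in{\mathbb Z}^{n_0}$ with $\|\xi\|_1\le(K+2)n_0$, add to $\cC$ the set
$$\tau(\xi)=\Bigl\{j:\ \Bigl|\frac1{n_0}\sum_{i=1}^{n_0}\xi_i\,v_{jl}^\top x_i\Bigr|\ge\tfrac12\sqrt\delta\,\|v_{jl}\|_N\ \text{ for some }l\Bigr\},$$
if it is nonempty. There are at most $\exp(Cn_0)\le(pn)^{C'/\delta}$ such vectors. This is exhaustive sampling in the sense of \cite{akk}.

For the analysis, set $\xi_i^e=\lfloor z_{ie}+U_i\rfloor$, with independent $U_i$ uniform on $[0,1]$. Then $\E(\xi_i^e\mid z_i)=z_{ie}$ and $|\xi_i^e|\le|z_{ie}|+1$. By Bernstein's inequality and a union bound, the following hold for all $e,j,l$ with probability at least $1-1/(pn)$:
$$\|\xi^e\|_1\le(K+2)n_0,\qquad 0.9\le\frac{\|v_{jl}\|_N}{\|v_{jl}\|_\Sigma}\le1.1,\qquad
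\Bigl|\frac1{n_0}\sum_{i=1}^{n_0}\xi_i^e\,\frac{v_{jl}^\top x_i}{\|v_{jl}\|_\Sigma}-\rho_{ejl}\Bigr|\le\frac{\sqrt\delta}4 .$$
Assign to each unrecorded $e$ the taxon $\tau(\xi^e)$. If $a_{je}\ne0$, then $|\rho_{ejl}|\ge\sqrt\delta$ for some $l$, so $j\in\tau(\xi^e)$. If $j\in\tau(\xi^e)$, then $|\rho_{ejl}|\ge\sqrt\delta/5$ for some $l$. By (\ref{eq:bessel}), this happens for at most $25K^2q/\delta$ values of $e$.

\medskip
\noindent(ii) We use the sunflower argument of Erd\H os and Rado \cite{er}. Let $\gamma$ be the least $\sigma_e^2$ with $|\tau_e|>1$; if there is no such $e$, the singletons suffice. Let $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$, or $\hat\Sigma=\Sigma$ if this is known. By Bernstein's inequality, every entry of $\hat\Sigma-\Sigma$ is less than $\gamma/2$ in absolute value, with the required probability. Call a set {\it basic} if it is a singleton or has the form
$$\{j:\ \min_{0\le l\le T}\hat\Sigma_{ji_l}\ge t\}\qquad(i_0,\dots,i_T\in I,\ t\in\real).$$
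There are at most $p^{T+2}+p$ nonempty basic sets. The catalogue consists of all nonempty unions of at most $(2T^2)^T$ of them.

Let $E_j=\{e:j\in\tau_e\}$, and for a set $E$ of effects write $\omega(E)=\sum_{e\in E}\sigma_e^2$. Then $\Sigma_{ij}=\omega(E_i\cap E_j)$. Put $\tau_E=\{j:E\subseteq E_j\}$. We show, by downward induction on $|E|$ from $T$ to $1$, that $\tau_E$ is a union of at most $(2T^2)^{T+1-|E|}$ basic sets. The case $E=\{e\}$ proves the theorem. Choose a maximal family of members $i\in\tau_E$ whose petals $E_i\setminus E$ are pairwise disjoint.

Suppose that the family has $T+1$ members $i_0,\dots,i_T$. Any $E_j$ has at most $T$ elements, so it misses one of their petals. Hence $\min_l\Sigma_{ji_l}=\omega(E_j\cap E)$. Every effect in $E$ is shared by several OTUs. So this minimum is $\omega(E)$ for $j\in\tau_E$, and at most $\omega(E)-\gamma$ otherwise. Thus $\tau_E$ is basic, with $t=\omega(E)-\gamma/2$.

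Otherwise the family has at most $T$ members, and their petals contain at most $T^2$ effects. By maximality, every other member of $\tau_E$ carries one of these effects. So $\tau_E$ is a union of at most $T$ singletons and at most $T^2$ sets $\tau_{E\cup\{e'\}}$ with $e'\notin E$. There are no sets of the second kind when $|E|=T$. This completes the induction. $\Box$

\subsection{Proof of Theorem \ref{thm:hard}}

It is NP-complete to decide whether given terminals $t_0,\dots,t_q$ of a bipartite graph can be connected by at most $s$ edges \cite[Problem ND12]{gj}. Take such a graph, without isolated vertices. Let its $p$ edges be the OTUs and its vertices the effects, with $x_{vw}=z_v+z_w$. The two sides of the graph give the two partitions.

Let $\chi$ be $1$ on one side and $-1$ on the other. Put $\theta_v=\chi_vd_v$, where $d_{t_0}=-q$, $d_{t_i}=1$ for $i\ge1$, and $d_v=0$ elsewhere. The equation $A^\top b=\theta$ says that $b$ is a flow with divergence $d$. If a tree with at most $s$ edges connects the terminals, it carries such a flow $\beta$. We can simulate $x=Az$ and $Y=\theta^\top z+\varepsilon$ without knowing $\beta$.

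Suppose that the support of $b$ does not connect the terminals. Then some component $\Gamma$ of that subgraph, possibly a single vertex, contains a terminal but not $t_0$. We have $\sum_{v\in\Gamma}\chi_v(A^\top b)_v=0$ and $\sum_{v\in\Gamma}\chi_v\theta_v\ge1$. Hence
$$\|b-\beta\|_\Sigma^2=\|A^\top b-\theta\|_2^2\ge1/|\Gamma|\ge1/(2p).$$
An algorithm as in the statement would therefore find a connecting set of at most $s$ edges whenever one exists. Such a set can be checked in polynomial time. $\Box$

\end{document}
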